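\documentclass[10pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\A}{\mathcal{A}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{approximation}{Approximation}

\title{Corrected exponential approximations of the mean delay\\ in long lines of heavy-tailed queues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider single-server queues in series with i.i.d.\ service times that are exponential with probability $1-\epsilon$ and follow a general distribution $F_h$ with probability $\epsilon$. When $F_h$ has a finite third moment, we find the mean delay per station in an infinitely long line up to an error $o(\epsilon)$, as an explicit function of three moments. This also gives the first-order expansion of the limit shape of last-passage percolation around exponential weights. The moment condition is necessary. When the tail of $F_h$ is regularly varying with index $-\alpha$, $2<\alpha<3$, the correction is $\epsilon^{2/(5-\alpha)+o(1)}$, and we determine it up to constant factors. These results hold for Markovian arrival processes at any fixed load below one. For Poisson arrivals, the expansion also holds at the individual stations far down the line.
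\end{abstract}

\section{Introduction}

Delays in a network of queues can rarely be computed unless the service times are exponential, whereas measured service times often include a small fraction of very long ones. For a single server, Vatamidou, Adan, Vlasiou and Zwart \cite{V13,V14} model this by a mixture $(1-\epsilon)F_p+\epsilon F_h$ of a phase-type and a heavy-tailed distribution, and keep two terms of the expansion in $\epsilon$. Their \emph{corrected phase-type approximations} account for one long service in an otherwise light-tailed system. In a large network, a customer is exposed to many long services, however small $\epsilon$ is. In this paper, we ask whether a first-order correction remains valid as the network grows, and what it becomes.

The basic model of a large network is a long line of identical queues \cite{GW,BBM}. Its mean sojourn time per station is a Legendre transform of the limit shape $g$ of planar last-passage percolation. This function is known explicitly for exponential weights \cite{Rost} and for geometric ones. For general weights, Martin \cite{Martin} found its behavior near the axes in terms of two moments. Recent work determines $g$ up to constant factors \cite{BSV} and addresses its differentiability in the direction \cite{JRS}. For the change in $g$ caused by an $\epsilon$-mixture, the continuity estimate in \cite[Lemma~4.2]{Martin} gives $O(\sqrt\epsilon)$.

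We take $F_p$ exponential. Let $\mu_\epsilon$, $\sigma_\epsilon^2$ and $\kappa_\epsilon$ be the mean, the variance and the third central moment of the mixture, and let arrivals be Poisson with rate $\lambda$. We prove that, if $F_h$ has a finite third moment, the mean sojourn time at station $j$ is
\begin{equation}\label{e.main}
w_j(\epsilon)=\mu_\epsilon+\frac{\lambda\sigma_\epsilon^2}{1-\lambda\mu_\epsilon}+\frac{\lambda^2}{3}\big(\kappa_\epsilon-2\sigma_\epsilon^3\big)+o(\epsilon),
\end{equation}
as $\epsilon\to0$ and $j\to\infty$ in any manner. This is a first-order counterpart, for long lines, of the Pollaczek--Khinchine formula. It shows that no approximation based on two moments is correct to first order. It also yields an explicit expansion of $g$ in every interior direction.

Without a third moment, the correction per station is not of order $\epsilon$, although at the first station two moments suffice. For regularly varying tails of index $-\alpha$, $2<\alpha<3$, we show that it has the exact order $h_\epsilon^{-2}$, where $\epsilon h_\epsilon^5(1-F_h(h_\epsilon))\sim1$. The powers $3$ and $5$ have a simple origin. A service of length $x$ matters only if it lies on a path that is within $x$ of being optimal. There are about $x^2$ such positions per station, so the service costs about $x^3$. Long services start to interact when a region of $x^3$ stations and $x^2$ customers is likely to contain one.

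Our method is to add stations at the front of the line. The added station has Poisson input, and the rest of the line enters only through an independent function, which we call a profile. Nothing explicit is known about this profile, so we prove our estimates uniformly over all profiles. The main steps are a bound on the near-maximizers of a random walk with an arbitrary drift, and a proof that exponential stations forget the profile.

The closest earlier work is by Martin, Sly and Zhang \cite{MSZ}. They found the limiting distribution of the weights along optimal paths in the unperturbed exponential model, and the polynomial $N$ below is, after normalization, the one implied by their Proposition~1.5. The link between such distributions and derivatives of time constants is developed by Bates \cite{Bates}. What we add is the uniformity over profiles and the control of the perturbation, which turn a formal derivative into a theorem and show when it fails. The power $5$ also appears in heuristics for the fluctuations of heavy-tailed polymers \cite{BBP}, and the use of coupling to show that exponential stations forget their input goes back at least to \cite{MP}.

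Section~\ref{s.model} introduces the model and the construction. In Section~\ref{s.replace}, we analyze the base model, perturb one station, and obtain \eqref{e.main}. Section~\ref{s.heavy} treats an infinite third moment, and Section~\ref{s.concl} concludes. Appendix~\ref{a.near} contains the results on near-maximizers, and Appendix~\ref{a.proofs} the remaining proofs. A running example illustrates the formulas.

\section{Presentation of the model}\label{s.model}

Customers $n\in\Z$ visit the stations $1,2,\dots$ in this order. Each station has one FIFO server and an infinite buffer. Customer $n$ enters the line at time $A(n)$, with $A(0)=0$. Unless stated otherwise, the gaps $a_n=A(n)-A(n-1)$ are i.i.d.\ exponential with rate $\lambda\in(0,1)$.

The service times are independent of the arrivals, and independent across both customers and stations. At each station they have the form
\[
S^\epsilon_n=(1-I_n)S_n+I_nC_n,
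\]
where $S_n$ is exponential with rate $1$, $I_n$ is Bernoulli$(\epsilon)$, and $C_n\ge0$ has distribution $F_h$, all independently. We call customer $n$ \emph{marked} at that station if $I_n=1$. We assume that $\lambda\mu_\epsilon<1$, and we denote by $w_j(\epsilon)$ the stationary mean sojourn time at station $j$. The mean delay is $w_j(\epsilon)-\mu_\epsilon$, and $w_j(0)=1/(1-\lambda)$.

For any sequence, we write $x[m,k]=x_m+\dots+x_k$. The letter $c$ denotes positive constants that may change from line to line. Except in Theorem~\ref{t.heavy} and its proof, they depend only on $\lambda$. These constants, and the limits taken in Sections~\ref{s.base}--\ref{s.line}, are uniform for $\lambda$ in compact subsets of $(0,1)$.

\subsection{Preliminaries}

Attach to the site $(n,j)$ the service time of customer $n$ at station $j$. For $m\le0$, let $f_j(m)$ be the largest weight of an up-right path from $(m,1)$ to $(0,j)$. By Lindley's recursion, customer $0$ leaves station $j$ at time $\max_{m\le0}\{A(m)+f_j(m)\}$.

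For i.i.d.\ weights with the same distribution, let $L(x,y)$ be the largest weight of an up-right path from $(0,0)$ to $(x,y)$, not counting the first site. The limit shape is
\[
g_\epsilon(x,y)=\sup_n n^{-1}\E L(\lfloor nx\rfloor,\lfloor ny\rfloor).
\]
It is concave and homogeneous, and it is the a.s.\ limit of $n^{-1}L(\lfloor nx\rfloor,\lfloor ny\rfloor)$ \cite[Proposition~2.1]{Martin}. Moreover, $g_0(x,y)=(\sqrt x+\sqrt y)^2$ \cite{Rost}. We define
\[
U_j(\lambda)=\E\sup_{m\le0}\{m/\lambda+f_j(m)\},\qquad \bar w_\epsilon(\lambda)=\sup_jU_j(\lambda)/j .
\]
The following version for means of a formula from \cite{BBM} identifies $\bar w_\epsilon$ as the mean sojourn time per station. It holds for any i.i.d.\ service times with unbounded support and mean below $1/\lambda$.

\begin{proposition}\label{p.average}
We have $U_j(\lambda)/j\to\bar w_\epsilon(\lambda)$ and $U_j(\lambda)\le w_1(\epsilon)+\dots+w_j(\epsilon)$. If $\bar w_\epsilon(\lambda')<\infty$ for some $\lambda'>\lambda$, then
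\begin{equation}\label{e.legendre}
\bar w_\epsilon(\lambda)=\lim_{j\to\infty}\frac{w_1(\epsilon)+\dots+w_j(\epsilon)}{j}=\sup_{x>0}\{g_\epsilon(x,1)-x/\lambda\}.
\end{equation}
The same holds if the input is any irreducible Markovian arrival process (MArP) with rate $\lambda$.
\end{proposition}
\begin{proof} See Appendix~\ref{a.proofs}. \end{proof}

We use two classical properties of exponential stations. The first is \emph{reversibility}; see \cite{DMO}. Consider a stationary station with Poisson input $A$, exponential service times $S_n$ with rate $\nu>\lambda$, and departure epochs $D(n)$. Put
\[
d_n=D(n)-D(n-1),\qquad T_n=D(n)-A(n),\qquad \hat S_n=\min\{D(n),A(n+1)\}-A(n).
\]
Then $(d_n)$ and $(\hat S_n)$ are independent i.i.d.\ exponential sequences with rates $\lambda$ and $\nu$, and
\begin{equation}\label{e.reverse}
T_n=\hat S_n+(T_{n+1}-d_{n+1})^+,\qquad S_n=\min\{T_n,d_n\}.
\end{equation}
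Customer $n$ starts a busy period if and only if $T_n<d_n$. By iteration, $T_n$ is a function of $(\hat S_k)_{k\ge n}$ and $(d_k)_{k>n}$, decreasing in the latter. It is exponential with rate $\nu-\lambda$.

The second is \emph{interchangeability} \cite{Weber}. For any sequence of arrival times, the law of the departure process from two initially empty exponential stations in series does not depend on their order.

\subsection{Construction of the corrected approximation}

A \emph{profile} is a nonincreasing function $f:\Z\to[-\infty,\infty)$ that is finite exactly for $m\le0$ and satisfies $\limsup_{m\to-\infty}f(m)/|m|<1/\lambda$. A station with i.i.d.\ service times $S$ of mean below $1/\lambda$ maps profiles to profiles through
\[
R_Sf(m)=\max_{k\ge m}\{S[m,k]+f(k)\}.
\]
Let $f_0$ be the profile that vanishes for $m\le0$. Then $f_j$ is obtained from $f_0$ by $j$ such maps. Note that $R_Sf$ lists the departure times of a queue in which the customers $0,-1,\dots$ arrive at times $f(0),f(-1),\dots$. Hence the maps of two independent exponential stations commute in distribution.

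Given a profile $f$, place a \emph{front station} with input $A$ and service times $S$ before it. We call $A(m)+S[m,k]+f(k)$ the \emph{value} of the interval $[m,k]$. Let $M(S)$ be the largest value and $\pi(S)$ an optimal interval, chosen by a fixed rule. For exponential $S$, it is a.s.\ unique. If $D$ is the output of the front station, then
\[
M(S)=\max(A+R_Sf)=\max(D+f).
\]
The right end of $\pi(S)$ maximizes $D+f$. Its left end maximizes $A+R_Sf$ and is the first customer of the same busy period. If $S$ is exponential with rate $\nu$, then $D-T_0$ has the law of $A$, so that for every profile
\begin{equation}\label{e.burke}
\E\big[M(S)-\max(A+f)\big]=\frac1{\nu-\lambda}.
\end{equation}
From now on, $S$ has rate $1$ unless stated otherwise. A line of $j+1$ stations is a front station followed by a line of $j$ stations. Subtracting the two total mean sojourn times gives
\begin{equation}\label{e.front}
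w_{j+1}(\epsilon)=\frac1{1-\lambda}+\E\big[M(S^\epsilon)-M(S)\big],\qquad\text{with } f=f_j \text{ independent of } A,S,S^\epsilon .
\end{equation}

As a function of the service time $x$ of one customer $n\le0$, $M$ equals a constant plus $(x-\theta_n)^+$. The \emph{threshold} $\theta_n$ depends only on the other variables. Customer $n$ is in every optimal interval if $x>\theta_n$, and in none if $x<\theta_n$. Thus, for bounded measurable $\varphi$,
\begin{equation}\label{e.gamma}
\Gamma_\varphi(f):=\E\sum_{n\in\pi(S)}\varphi(S_n)=\int_0^\infty\varphi(x)e^{-x}\sum_{n\le0}\pr(\theta_n<x)\,dx .
\end{equation}
We obtain the correction term by expressing the expectation in \eqref{e.front} through $\Gamma_\varphi$.

\section{Corrected replace approximation}\label{s.replace}

As in the replace approximation of \cite{V14}, the base model is the one in which every service time $C_n$ is replaced by an exponential one.

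\subsection{Replace base model}\label{s.base}

Let $R^Kf$ be the image of $f$ under $K$ independent exponential stations with rate $1$. Put
\[
\beta=\frac{\lambda}{1-\lambda},\qquad N(x)=\lambda^2\big[x^2+2(\beta+\beta^{-1})x+\beta^2+\beta^{-2}\big].
\]

\begin{theorem}\label{t.base}
For every bounded measurable $\varphi$,
\[
\lim_{K\to\infty}\ \sup_f\Big|\E\,\Gamma_\varphi(R^Kf)-\int_0^\infty\varphi(x)e^{-x}N(x)\,dx\Big|=0,
\]
where the supremum is over all profiles.
\end{theorem}
\begin{proof} See Appendix~\ref{a.proofs}. \end{proof}

\paragraph{Running example.} We take $\lambda=1/2$. Then $N(x)=(x^2+4x+2)/4$, and an optimal interval contains two customers on average. The density $N(x)e^{-x}/2$ is the one found in \cite{MSZ} for the diagonal direction.\hfill$\blacksquare$

\subsection{Perturbation of one station}

The first result bounds the effect of additional work, whatever the profile.

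\begin{proposition}\label{p.cubic}
There is $c_0>0$ with the following property. Let $\xi_n\ge0$ be i.i.d., independent of $A$ and $S$, with $\E\xi^3\le c_0$. Then, for every profile,
\[
\E\big[M(S+\xi)-M(S)\big]\le c\big(\E\xi^3+\pr(\xi>0)\big).
\]
For a fixed law of $\xi$, the variables $M(S+\xi)-M(S)$ are uniformly integrable over all profiles.
\end{proposition}
\begin{proof} See Appendix~\ref{a.proofs}. \end{proof}

The second result identifies the term of order $\epsilon$. For $h>0$, define the bounded function
\[
\varphi_h(x)=e^x\,\pr(x<C\le h)-\pr(C\le h).
\]

\begin{proposition}\label{p.one}
If $\E C^3<\infty$, then $\sup_f\pr\big(\pi(S^\epsilon)\ne\pi(S)\big)=O(\epsilon)$, and for every $h>0$,
\[
\limsup_{\epsilon\to0}\ \sup_f\Big|\frac1\epsilon\E\big[M(S^\epsilon)-M(S)\big]-\Gamma_{\varphi_h}(f)\Big|\le c\,\E[1+C^3;C>h].
\]
\end{proposition}
\begin{proof} See Appendix~\ref{a.proofs}. \end{proof}

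\subsection{Mean delay of the perturbed line}\label{s.line}

We can now state the main result. With $e_k=\E C^k-k!$, define
\begin{equation}\label{e.theta}
\Theta(\lambda)=\int_0^\infty\big(\pr(C>x)-e^{-x}\big)N(x)\,dx
=\lambda^2\Big[\frac{e_3}{3}+(\beta+\beta^{-1})e_2+(\beta^2+\beta^{-2})e_1\Big].
\end{equation}

\begin{theorem}\label{t.main}
Let $\E C^3<\infty$. For Poisson arrivals,
\[
\lim_{\epsilon\to0,\ j\to\infty}\ \frac1\epsilon\Big(w_j(\epsilon)-\frac1{1-\lambda}\Big)=\Theta(\lambda),
\]
with no condition on the relative speed of $\epsilon$ and $j$. Consequently, for every irreducible MArP with rate $\lambda$, the mean sojourn time per station is
\[
\bar w_\epsilon(\lambda)=\frac1{1-\lambda}+\epsilon\,\Theta(\lambda)+o(\epsilon).
\]
Both statements are uniform for $\lambda$ in compact subsets of $(0,1)$.
\end{theorem}
\begin{proof} See Appendix~\ref{a.proofs}. \end{proof}

The moments of the mixture satisfy
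\begin{equation}\label{e.moments}
\mu_\epsilon=1+\epsilon e_1,\qquad \sigma_\epsilon^2=1+\epsilon(e_2-2e_1)+O(\epsilon^2),\qquad \kappa_\epsilon-2\sigma_\epsilon^3=\epsilon(e_3-6e_2+6e_1)+O(\epsilon^2).
\end{equation}
Substitution shows that the first statement of Theorem~\ref{t.main} is \eqref{e.main}. Hence the following approximation has error $o(\epsilon)$ when $\E C^3<\infty$.

\begin{approximation}
The corrected approximation of the mean delay per station in a long line is
\[
\frac{\lambda\sigma_\epsilon^2}{1-\lambda\mu_\epsilon}+\frac{\lambda^2}{3}\big(\kappa_\epsilon-2\sigma_\epsilon^3\big).
\]
\end{approximation}

Inverting the Legendre transform \eqref{e.legendre} gives the limit shape.

\begin{corollary}\label{c.shape}
If $\E C^3<\infty$, then for all $x,y>0$,
\[
g_\epsilon(x,y)=\mu_\epsilon(x+y)+2\sigma_\epsilon\sqrt{xy}+\frac{\kappa_\epsilon-2\sigma_\epsilon^3}{3}\,\frac{xy}{(\sqrt x+\sqrt y)^2}+o(\epsilon).
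\]
\end{corollary}
\begin{proof} See Appendix~\ref{a.proofs}. \end{proof}

\paragraph{Running example (continued).} Let $\pr(C>x)=(1+x/3)^{-4}$, so that $(e_1,e_2,e_3)=(0,1,21)$. The Pollaczek--Khinchine formula gives $w_1(\epsilon)=2+\epsilon/2$. Far down the line, the mean sojourn time is $2+9\epsilon/4+o(\epsilon)$. Without its last term, \eqref{e.main} would give $2+\epsilon$. Also, $g_\epsilon(1,1)=4+9\epsilon/4+o(\epsilon)$.\hfill$\blacksquare$

\section{Correction under an infinite third moment}\label{s.heavy}

The next theorem shows that the moment condition cannot be weakened, and gives the order of the correction for regularly varying tails with $2<\alpha<3$. We write $u_\epsilon\asymp v_\epsilon$ if the ratio stays between two positive constants as $\epsilon\to0$.

\begin{theorem}\label{t.heavy}
Fix $\lambda\in(0,1)$ and $x,y>0$.
\begin{enumerate}
\item If $\E C<\infty$ and $\E C^3=\infty$, then $\big(\bar w_\epsilon(\lambda)-1/(1-\lambda)\big)/\epsilon\to\infty$.
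\item Let $\pr(C>\cdot)$ be regularly varying with index $-\alpha$, $2<\alpha<3$, and let $h_\epsilon\to\infty$ satisfy $\epsilon h_\epsilon^5\,\pr(C>h_\epsilon)\to1$. Then
\[
\bar w_\epsilon(\lambda)-\frac1{1-\lambda}\ \asymp\ g_\epsilon(x,y)-g_0(x,y)\ \asymp\ h_\epsilon^{-2}=\epsilon^{2/(5-\alpha)+o(1)} .
\]
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix~\ref{a.proofs}. \end{proof}

\paragraph{Running example (continued).} Let now $\pr(C>x)=(1+2x/3)^{-5/2}$, which has mean $1$ and second moment $6$. Then $w_1(\epsilon)=2+2\epsilon$, whereas $\bar w_\epsilon(1/2)-2\asymp\epsilon^{4/5}$.\hfill$\blacksquare$

\section{Conclusions}\label{s.concl}

For an exponential base model, the mean delay per station in a long line has a first-order correction exactly when the perturbing distribution has three moments. The correction depends on these moments only, and on the Markovian environment only through its rate. Our proofs use the reversibility of exponential stations, so they do not cover other phase-type base models. The constant in Theorem~\ref{t.heavy}, the order of the correction at $\alpha=3$, and the corresponding questions for the delay distribution remain open.

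\appendix
\section{Results on near-maximizers}\label{a.near}

For a function $X$ on $\Z$, let $\A_r=\{m:X(m)\ge\max X-r\}$. By \emph{blocks of length $\ell$} we mean the consecutive intervals $J_i$ of a partition of $\Z$ into sets of $\ell$ integers.

\begin{lemma}\label{l.near}
Let $X=A+f$, where $f$ is a profile. For blocks of length $\ell$ and $r\ge0$,
\[
n(r,\ell):=\sum_i\pr(J_i\text{ meets }\A_r)\le c(1+r^2/\ell).
\]
For fixed $r$, the probability that $\A_r$ meets two non-adjacent blocks tends to $0$ as $\ell\to\infty$, uniformly in $f$.
\end{lemma}

\begin{proof}
Since $X(m)\to-\infty$, truncation and Fatou's lemma reduce the claims to arbitrary functions $f$ that are finite at finitely many points. By translation, we may take $J_i=(i\ell-\ell,i\ell]$. Let $B_i(r)$ be the event that $J_i$ meets $\A_r$, and let $B_i^*$ be the event that, in addition, a block with index at least $i+2$ meets $\A_r$. At most two of the events $B_i(r)\setminus B_i^*$ occur, so
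\[
n(r,\ell)\le2+\sum_i\pr(B_i^*).
\]

Let $G$ be the sum of the gaps $a_n$, $n\in J_{i+1}$, and put $V=(\ell/\lambda-G)/\sqrt\ell$. Condition on the other gaps and on the ratios $a_n/G$, $n\in J_{i+1}$. Then $G$ is still Erlang distributed, with density at most $c/\sqrt\ell$. Measure $A$ from the last point of $J_i$. As $G$ increases, $X$ stays constant up to $J_i$, increases at rate at most $1$ on $J_{i+1}$, and increases at rate $1$ afterwards. Hence $B_i(r)$ is decreasing in $G$, and $B_i^*$ confines $G$ to an interval of length $2r$.

Fix $u>0$ and let $r\le\sqrt\ell$. Suppose that $B_i^*\cap\{V\le u\}$ holds for some value of $G$. Then $B_i(r)\setminus B_i^*$ holds whenever $V>u+2$. By the central limit theorem, $\pr(V>u+2)$ is bounded away from zero for $\ell\ge\ell_0(u)$. Therefore, with $K_u$ independent of $f$,
\[
\pr(B_i^*,V\le u)\le K_u\,r\ell^{-1/2}\,\pr\big(B_i(r)\setminus B_i^*\big).
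\]
Suppose next that $B_i(r)$ holds and $V=v>u$. Then $B_i(r+v\sqrt\ell)$ holds after $G$ is replaced by any value below $\ell/\lambda$, and an independent copy of $G$ takes such a value with probability at least $1/2$. So $\pr(B_i(r)\mid V=v)\le2\pr(B_i(r+v\sqrt\ell))$. Summing over $i$, we obtain for $\ell\ge\ell_0(u)$
\begin{equation}\label{e.boot}
\sum_i\pr(B_i^*)\le2K_u\,r\ell^{-1/2}+2\,\E\big[n(r+V\sqrt\ell,\ell);V>u\big].
\end{equation}

The fourth moment of $V$ is bounded, so $\eta(u)=\sup_\ell\E[1+(1+V)^2;V>u]$ tends to $0$ as $u\to\infty$. Choose $u$ with $\eta(u)\le1/4$, and put $n_*=\sup_{\ell\ge\ell_0}n(\sqrt\ell,\ell)$. This is finite because $f$ is finite at finitely many points. Merging $k=\lfloor s^2/\ell\rfloor+1$ blocks into one gives
\[
n(s,\ell)\le k\,n(\sqrt{k\ell},k\ell)\le n_*(1+s^2/\ell),\qquad s\ge0,\ \ell\ge\ell_0 .
\]
Now \eqref{e.boot} with $r=\sqrt\ell$ yields $n_*\le2+2K_u+n_*/2$, so $n_*\le c$. For $\ell<\ell_0$, use $n(r,\ell)\le\ell_0\,n(r,\ell\ell_0)$. This proves the first claim.

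For any $u$, the right side of \eqref{e.boot} is now at most $2K_ur\ell^{-1/2}+c\eta(u)$. Letting $\ell\to\infty$ and then $u\to\infty$ proves the second claim.
\end{proof}

The next lemma shows that the near-maximizers cannot favor rare local configurations. Let $S$ be i.i.d.\ exponential with any rate above $\lambda$, or identically zero. For a block $J$ of length $\ell$, put
\[
\omega_J=\max_{[m,k]\subset J}\big|a[m,k]-\E a[m,k]\big|+\max_{[m,k]\subset J}\big|S[m,k]-\E S[m,k]\big|.
\]
Doob's inequality gives $\E\omega_J^4\le c\ell^2$. For each $\gamma>0$, Chernoff's bound shows that $\pr(\omega_J\ge\gamma\ell)$ decays exponentially in $\ell$.

\begin{lemma}\label{l.select}
Let $X=A+R_Sf$, and let $(\xi_n)$ be i.i.d.\ and independent of $A$ and $S$. Let $Y_J\ge0$ be a function of $(a_n,S_n,\xi_n)_{n\in J}$, the same for every block of length $\ell$. Then
\[
\sum_J\E[Y_J;\ J\text{ meets }\A_r]\le c\,\E\Big[Y_J\Big(1+\frac{(r+\omega_J)^2}{\ell}\Big)\Big].
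\]
\end{lemma}

\begin{proof}
Replace the variables in $J$ by independent copies, and let $\omega_J'$ be the new value of $\omega_J$. Every difference $X(m)-X(m')$ changes by at most $2(\omega_J+\omega_J')$. With probability at least $1/2$, independently of all the original variables, $\omega_J'\le c\sqrt\ell$. Writing $q_J(s)=\pr(J\text{ meets }\A_s)$, we get
\[
\pr\big(J\text{ meets }\A_r\mid(a_n,S_n,\xi_n)_{n\in J}\big)\le2\,q_J\big(r+2\omega_J+2c\sqrt\ell\big).
\]
The law of $(Y_J,\omega_J)$ does not depend on $J$. Multiply by $Y_J$, sum the expectations, and bound $\sum_Jq_J$ by Lemma~\ref{l.near}, applied conditionally on $S$.
\end{proof}

\begin{corollary}\label{c.tight}
\begin{enumerate}
\item For $X=A+f$ and fixed $r$, the variables $\max\{A(k')-A(k):k,k'\in\A_r\}$ are tight over all profiles.
\item Let $S$ have rate $1$. For every profile, the busy period containing $\pi(S)$ has more than $\ell$ customers with probability at most $ce^{-\ell/c}$. Moreover, $\E\sum_{n\in\pi(S)}S_n\le c$.
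\end{enumerate}
\end{corollary}

\begin{proof}
For large $\ell$, by Lemma~\ref{l.near}, $\A_r$ lies in two adjacent blocks with high probability. The variable in part 1 is then at most the sum of the gaps in the blocks that meet $\A_r$. For fixed $r$ and $\ell$, this sum has bounded mean by Lemma~\ref{l.select} with $S\equiv0$.

For part 2, let $[m,e]$ be the busy period. Then $m\in\A_0$ for $X=A+R_Sf$, and $a[m+1,e]\le S[m,e-1]$. Suppose that its size is in $(\ell/2,\ell]$, where $\ell\ge2$ is a power of two. Take two partitions into blocks of length $2\ell$, offset by $\ell$. One of their blocks $J$ contains $[m,e]$, and $\omega_J\ge(1/\lambda-1)\ell/2$. By Lemma~\ref{l.select}, this has probability at most $ce^{-\ell/c}$. Finally, $t\sum_{n\in\pi(S)}S_n\le M((1+t)S)-M(S)$, and we apply \eqref{e.burke} with a fixed small $t>0$.
\end{proof}

\section{Proofs}\label{a.proofs}

\begin{proof}[Proof of Proposition~\ref{p.average}]
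Let $m^*$ attain the supremum in $U_j$. Precede its path by the corresponding optimal path through $k$ further stations, ending at customer $m^*$. This gives $U_{j+k}\ge U_j+U_k$, so $U_j/j\to\bar w_\epsilon$.

For Poisson or MArP input, $\E A(m)=m/\lambda$. Jensen's inequality gives the first bound in
\[
U_j(\lambda)\le\E\max(A+f_j)\le U_j(\lambda'')+\E\sup_{m\le0}\{A(m)-m/\lambda''\},\qquad\lambda''>\lambda .
\]
The middle term is $w_1+\dots+w_j$. The last term is the mean delay in a stable MArP/D/1 queue, so it is finite. The function $\bar w_\epsilon$ is convex in $1/\lambda$ and finite near $\lambda$, hence continuous there. This proves the first equality in \eqref{e.legendre}.

Taking $m=-\lfloor xj\rfloor$ shows that $\bar w_\epsilon(\lambda)\ge g_\epsilon(x,1)-x/\lambda$. Conversely, $0<\E|m^*|<\infty$, because the service times are unbounded and $(1/\lambda-1/\lambda')\E|m^*|\le U_j(\lambda')$. Repeating the concatenation produces a path made of i.i.d.\ pieces. By the law of large numbers, $\E f_j(m^*)\le g_\epsilon(\E|m^*|,j)$. Thus $U_j/j\le g_\epsilon(x,1)-x/\lambda$ for $x=\E|m^*|/j$.
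\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.base}]
We may assume that $|\varphi|\le1$. Let $R'$ be the map of a \emph{slow station}, whose service times $S'_n$ are exponential with rate $\nu=\lambda+\delta$, where $\delta>0$ is small. The theorem follows from three claims:
\begin{align}
&\lim_{K\to\infty}\sup_f\big|\E\Gamma_\varphi(R^Kf)-\E\Gamma_\varphi(R'R^Kf)\big|=0\quad\text{for fixed }\delta,\label{e.step1}\\
&\lim_{\delta\to0}\sup_f\big|\E\Gamma_\varphi(R'f)-\E\Gamma_\varphi(R'f_0)\big|=0,\label{e.step2}\\
&\lim_{\delta\to0}\E\Gamma_\varphi(R'f_0)=\int_0^\infty\varphi(x)e^{-x}N(x)\,dx.\label{e.step3}
\end{align}

\medskip\noindent\emph{Step 1: proof of \eqref{e.step1}.}
By interchangeability, we may replace $R'R^Kf$ by $R^KR'f$. Take a stationary line of $K+1$ stations with rate $1$, numbered from the end. Let $D_0$ be its output and $D_t$ the input of station $t$. Let $F_t\le\tilde F_t$ be the images of $f$ and $R'f$ under the stations $1,\dots,t$. The gaps of $D_t$ are i.i.d.\ exponential and independent of $(F_t,\tilde F_t)$.

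Let $\tau_t$ and $\tilde\tau_t$ maximize $D_t+F_t$ and $D_t+\tilde F_t$. Then $\tau_{t+1}$ and $\tilde\tau_{t+1}$ start the busy periods of $\tau_t$ and $\tilde\tau_t$ at station $t+1$. In particular, the two sequences stay together once they meet.

The difference $\Delta=\max(D_t+\tilde F_t)-\max(D_t+F_t)\ge0$ does not depend on $t$, and $\E\Delta=1/\delta$ by \eqref{e.burke}. Both $\tau_t$ and $\tilde\tau_t$ lie in the set $\A_\Delta$ of $D_t+\tilde F_t$. Given $\eta>0$, Markov's inequality and Corollary~\ref{c.tight} thus provide $y$ such that
\[
\pr\big(|D_t(\tau_t)-D_t(\tilde\tau_t)|>y\big)\le\eta\qquad\text{for all }t\text{ and }f.
\]
The variables $\hat S_n$ of station $t+1$ are independent of the gaps of $D_t$ and of $(F_t,\tilde F_t)$. If $k<k'$ and $\hat S_{k'}>D_t(k')-D_t(k)$, then $k'$ arrives at that station before $k$ leaves, so they share a busy period. Therefore $p_t=\pr(\tau_t\ne\tilde\tau_t)$ satisfies $p_{t+1}\le p_t-e^{-y}(p_t-\eta)$, and $p_K\le\eta+(1-e^{-y})^K$.

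If $\tau_K=\tilde\tau_K$, the two optimal intervals at station $K+1$ coincide. Their lengths have bounded second moments by Corollary~\ref{c.tight}. So the difference in \eqref{e.step1} is at most $c\sqrt{p_K}$, which proves the claim.

\medskip\noindent\emph{Step 2: proof of \eqref{e.step2}.}
The front station, with output $D$, now feeds the slow station, with output $D'$. We use primes for all variables of the slow station. Let $\tau'$ maximize $D'+f$, and let $\tau$ start its busy period at the slow station. Then $\tau$ maximizes $D+R'f$ and is the right end of $\pi(S)$. The triples $\zeta_n=(d_n,S'_{n-1},\hat S_n)$ are i.i.d.

Suppose that the busy period of $\tau$ at the front station lies in $(\tau-u,\tau+u]$. Then $\sum_{n\in\pi(S)}\varphi(S_n)$ can be computed from the triples in this window. Indeed, the recursion \eqref{e.reverse}, started with $\hat S_{\tau+u}$ in place of $T_{\tau+u}$, is exact from the last customer of that busy period downwards. By Corollary~\ref{c.tight}, the sum is thus approximated in $L^1$, uniformly in $f$ and $\delta$, by variables of the form $Y(\tau)$, where
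\[
Y(k)=\psi(\zeta_{k-u+1},\dots,\zeta_{k+u})
\]
and $\psi$ is bounded and does not depend on $f$ or $\delta$. We fix $u$ and assume that $|\psi|\le1$. It suffices to show that $\E Y(\tau)$ converges as $\delta\to0$, uniformly in $f$ and $\psi$, to a number $\psi_*$ that does not depend on $f$. Fix $\eta\in(0,1)$ and use blocks $J=[p,q]$ of length $\ell=\lfloor\eta/\delta^2\rfloor$.

\smallskip\emph{(a) The customer $\tau'$ is deep inside its busy period.}
Let $\mathcal B$ be the event that some customer in the block of $\tau'$ starts a busy period at the slow station. If this block is $J$, then \eqref{e.reverse} shows that $\mathcal B$ implies
\[
T'_q<H_J:=\max_{n\in J}\big\{d'[n,q]-\hat S'[n,q-1]\big\}.
\]
Since $\delta\ell\le\sqrt\ell$, we have $\E H_J^2\le c\ell$. Lemma~\ref{l.select}, applied to $D'+f$ with $\xi=\hat S'$, gives $\sum_J\E[H_J;\tau'\in J]\le c\sqrt\ell$.

The event $\{\tau'\in J\}$ is decreasing in $(d'_n)_{n>q}$, while $\{T'_q\le x\}$ is increasing in these variables. Apart from them, the two events depend on independent variables. Harris' inequality gives $\pr(\tau'\in J,\,T'_q\le x)\le\delta x\,\pr(\tau'\in J)$. Hence $\pr(\mathcal B)\le\delta x+c\sqrt\ell/x$ for every $x>0$, and so
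\[
\pr(\mathcal B)\le c\,\eta^{1/4}.
\]

\smallskip\emph{(b) The block of $\tau$ is selected through three statistics.}
For $m\in J$, put $W(m)=d[p+1,m]-S'[p,m-1]$. Let $\tau_J$ maximize this random walk on $J$, and put
\[
\Sigma_J=\big(W(\tau_J),\ d[p+1,q],\ S'[p,q-1]\big).
\]
Consider the values $D(m)+S'[m,k]+f(k)$ of the intervals $[m,k]$ with $k\notin J$. Let $E_J$ be the event that the best of these intervals starts in $J$. In that case it starts at $\tau_J$, and $\tau_J$ starts a busy period at the slow station. Subtracting $D(p)$ from all values shows that $E_J$ is determined by $\Sigma_J$ and by the triples $\zeta_n$ with $n\notin(p,q]$.

If $\tau'\notin J$, then $E_J$ is equivalent to $\tau\in J$. Hence at most two of the events $E_J$ occur. Outside $\mathcal B$ exactly one occurs, and for that block $\tau=\tau_J$.

\smallskip\emph{(c) These statistics say little about $Y(\tau_J)$.}
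Cut $\zeta_{p+1},\dots,\zeta_{\tau_J}$ into pieces at the ascending ladder epochs of $W$. Likewise, cut $\zeta_q,\dots,\zeta_{\tau_J+1}$ at the ascending ladder epochs of $W$ read backwards from $q$. Permuting the pieces on either side is a bijection that only rearranges i.i.d.\ triples. It therefore preserves the law. It also preserves $\Sigma_J$ and the numbers of pieces.

Fix an integer $s$, and let $\mathcal G_J$ be the event that both sides have at least $su$ pieces. On $\mathcal G_J$, $Y(\tau_J)$ is a fixed function of the $u$ pieces nearest to $\tau_J$ on each side. For $i\le s$, let $Y_i$ be this function applied to the $i$th group of $u$ pieces counted from $p$ and the $i$th group counted from $q$. By the invariance under permutations,
\begin{equation}\label{e.exchange}
\E\big[(Y(\tau_J)-\psi_*)\1_{\mathcal G_J}\mid\Sigma_J\big]=\E\Big[\frac1s\sum_{i\le s}(Y_i-\psi_*)\1_{\mathcal G_J}\ \Big|\ \Sigma_J\Big]
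\end{equation}
for any constant $\psi_*$.

At $\delta=0$ the walk is centered, so its ladder epochs are finite. As $\delta\to0$, we have $\ell\to\infty$, and the law of finitely many triples at each end of $J$ converges in total variation. Consequently $\pr(\mathcal G_J)\to1$, and the $2su$ pieces converge in total variation to independent ladder pieces of the centered walk. In this limit the $Y_i$ are i.i.d., and we let $\psi_*$ be their mean. Let $\chi_J$ be the absolute value of \eqref{e.exchange} plus $2\cdot\1_{\mathcal G_J^c}$. Then $\chi_J\le4$ and $\limsup_{\delta\to0}\E\chi_J\le s^{-1/2}$, uniformly in $\psi$.

By (b), and by conditioning on $\Sigma_J$ and the outside triples,
\begin{align*}
|\E Y(\tau)-\psi_*|&\le c\,\pr(\mathcal B)+\Big|\sum_J\E[Y(\tau_J)-\psi_*;E_J]\Big|\le c\,\pr(\mathcal B)+\sum_J\E[\chi_J;E_J]\\
&\le c\,\pr(\mathcal B)+\sum_J\E[\chi_J;\tau\in J]\le c\,\eta^{1/4}+c\,(\E\chi_J)^{1/2}.
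\end{align*}
The last step uses Lemma~\ref{l.select} for $D+R'f$, with $\xi=\hat S$. Letting $\delta\to0$, then $s\to\infty$ and $\eta\to0$, proves \eqref{e.step2}.

\medskip\noindent\emph{Step 3: proof of \eqref{e.step3}.}
The profile of the front station is now $f=R'f_0$, that is, $f(m)=S'[m,0]$. We first replace $S_0$ by $S_0/(1-\nu)$. The optimal interval is unchanged and avoids customer $0$ unless the new one contains $0$. This requires $T'_{-1}\le a_0+S_0/(1-\nu)$, which has probability $O(\delta)$. The new interval is then the part of the busy period up to customer $0$. The old and new lengths have bounded second moments. As in \eqref{e.gamma}, and with the thresholds of the modified system, we obtain
\begin{equation}\label{e.modified}
\E\Gamma_\varphi(R'f_0)=\int_0^\infty\varphi(x)e^{-x}\sum_{n<0}\pr(\theta_n<x)\,dx+O(\sqrt\delta).
\end{equation}

In the modified system, put $F=R_Sf$ and $v_k=F(k)-f(k)$. Then $v_0$ is exponential with rate $1-\nu$, and $v_k=S_k+(v_{k+1}-S'_k)^+$. Read in the order $0,-1,\dots$, the $v_k$ and $F(k)$ are thus the sojourn times and departure epochs of a stationary M/M/1 queue with arrival rate $\nu$. By reversibility, the increments $F(k)-F(k+1)$, $n<k<0$, are i.i.d.\ exponential with rate $\nu$ and independent of $v_{n+1}$.

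Give customer $n<0$ the service time $x$. The best values of the intervals that contain $n$, lie to its left, and lie to its right are, respectively,
\[
x+\max\{A(n),D(n-1)\}+\max\{f(n),F(n+1)\},\qquad D(n-1)+T'_{n-1}+f(n),\qquad\max_{n<k\le0}\{A(k)+F(k)\}.
\]
Put $Z_1=T_{n-1}-a_n$, $Z_2=v_{n+1}-S'_n$, and $V_i=a[n+1,n+i]+F(n+i)-F(n+1)$. Then $\theta_n<x$ if and only if
\[
T'_{n-1}<x+Z_1^-+Z_2^+\qquad\text{and}\qquad\max_{1\le i\le|n|}V_i<x+Z_1^++Z_2^- .
\]
The variable $T'_{n-1}$ is a function of $(d_k,S'_k)_{k<n}$, so it is independent of $T_{n-1}$. Hence $Z_1$, $Z_2$, $T'_{n-1}$ and $(V_i)$ are independent.

The variable $V_i$ consists of $i$ exponential up-steps with rate $\lambda$, alternating with $i-1$ exponential down-steps with rate $\nu$. Extend this walk to all $i$, and let $Q$ be the first $i$ with $V_i\ge y$, where $y>0$. The overshoot is exponential with rate $\lambda$, so Wald's identity gives $y+1/\lambda=\E Q/\lambda-(\E Q-1)/\nu$. Thus $\sum_{i\ge1}\pr(Q>i)=\E Q-1=\lambda\nu y/\delta$, and
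\[
\sum_{n<0}\pr(\theta_n<x)=\frac{\lambda\nu}{\delta}\,\E\Big[\big(1-e^{-\delta(x+Z_1^-+Z_2^+)}\big)(x+Z_1^++Z_2^-)\Big]\le c(1+x^2).
\]
At $\delta=0$, $Z_1$ and $Z_2$ are i.i.d., with $\E Z_1^+=\beta$ and $\E Z_1^-=1/\beta$. So the sum converges to
\[
\lambda^2\,\E\big[(x+Z_1^-+Z_2^+)(x+Z_1^++Z_2^-)\big]=N(x).
\]
Dominated convergence in \eqref{e.modified} proves \eqref{e.step3}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p.cubic}]
Put $\gamma=\min\{1/2,(1/\lambda-1)/4\}$ and $c_0=(\gamma/4)^3$, so that $\E\xi\le\gamma/4$. Let $\Delta=M(S+\xi)-M(S)$ and $[m,k]=\pi(S+\xi)$. Let $\ell_*\ge1$ be the smallest power of two that bounds both $k-m+1$ and $\xi[m,k]$. Then $\Delta\le\xi[m,k]\le\ell_*$, and $m\in\A_{\ell_*}$ for $X=A+R_Sf$. Comparison with the interval $[k,k]$ gives $a[m+1,k]\le(S+\xi)[m,k-1]$.

Suppose that $\Delta>0$ and $\ell_*=\ell$. Take two partitions into blocks of length $2\ell$, offset by $\ell$. One of their blocks $J$ contains $[m,k]$. It meets $\A_\ell$, and $\xi_J:=\sum_{n\in J}\xi_n>0$. If $\ell\ge2$, then either $\xi_J>\ell/2$, or $k-m\ge\ell/2$ and hence $\omega_J+\xi_J\ge(1/\lambda-1)\ell/2$. In both cases $\max\{\xi_J,\omega_J\}\ge\gamma\ell$. Since $\xi_J$ and $\omega_J$ are independent, Lemma~\ref{l.select} gives
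\begin{equation}\label{e.dyadic}
\E[\Delta;\ell_*=\ell]\le c\,\ell^2\,\pr(\xi_J\ge\gamma\ell)+ce^{-\ell/c}\,\pr(\xi>0).
\end{equation}
Truncate the $\xi_n$ at $\ell$. As $\E\xi_J\le\gamma\ell/2$, Rosenthal's inequality for the sixth moment yields
\[
\ell^2\,\pr(\xi_J\ge\gamma\ell)\le2\ell^3\,\pr(\xi>\ell)+c\,\ell^{-3}\,\E[\xi^6;\xi\le\ell]+c\,\ell^{-1}(\E\xi^2)^3 .
\]
Summed over the powers of two, each of the three terms is at most $c\,\E\xi^3$. This proves the bound. Moreover, $\E[\Delta;\Delta>y]$ is at most the sum of \eqref{e.dyadic} over $\ell>y$. This is the tail of a convergent series that does not depend on $f$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p.one}]
Let $\tilde S$ be obtained from $S$ by replacing $S_n$ with $C_n$ for some of the marked customers, chosen independently of $A$ and $S$. We first derive three estimates that are uniform in this choice and in $f$. By Corollary~\ref{c.tight},
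\begin{equation}\label{e.loss}
\E\big[M(S)-M(\tilde S)\big]^+\le\E\sum_{n\in\pi(S)}I_nS_n\le c\epsilon .
\end{equation}

Next, let $\mathcal D$ be the event that $\pi(S)$ contains a marked customer or $\pi(\tilde S)\ne\pi(S)$. The first possibility has probability at most $c\epsilon$. If only the second occurs, then $M(\tilde S)\ge M(S)$, and $\pi(\tilde S)$ contains a marked customer because $\pi(S)$ is unique. Hence $M(S+\xi)\ge M(S)+1$ for $\xi_n=I_n(1+C_n)$. Proposition~\ref{p.cubic} gives $\pr(\mathcal D)=O(\epsilon)$, which includes the first claim.

Finally, choose small constants $t,\epsilon_0>0$ and Bernoulli$(\epsilon_0)$ variables $I_n^*\ge I_n$ such that $\xi^*_n=t+I_n^*C_n$ has third moment at most $c_0$. Then
\[
t\,|\pi(\tilde S)|\le M(\tilde S+t)-M(\tilde S)\le\big[M(S+\xi^*)-M(S)\big]+\big[M(S)-M(\tilde S)\big]^+ .
\]
By uniform integrability, \eqref{e.loss} and Corollary~\ref{c.tight},
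\begin{equation}\label{e.ui}
\E\big[\,|\pi(\tilde S)|+|\pi(S)|;\ \mathcal D\,\big]\to0\qquad\text{as }\epsilon\to0.
\end{equation}

We now interpolate. Fix a finite set $\Lambda$ of customers $n\le0$. To obtain $S^{(s)}$, $0\le s\le1$, replace every marked service with $C_n>h$, and replace each other marked service in $\Lambda$ independently with probability $s$. Proposition~\ref{p.cubic} and the argument for \eqref{e.loss} give
\[
\big|\E[M(S^{(0)})-M(S)]\big|\le c\epsilon\,\E[1+C^3;C>h].
\]
The function $\E M(S^{(s)})$ is a polynomial in $s$. Differentiating one customer at a time, with the thresholds $\theta_n$ of $S^{(s)}$, we find
\[
\frac{d}{ds}\E M(S^{(s)})=\epsilon\sum_{n\in\Lambda}\int_0^\infty\varphi_h(x)e^{-x}\,\pr(\theta_n<x)\,dx
=\frac{\epsilon}{1-\epsilon}\,\E\sum_{n\in\Lambda\cap\pi(S^{(s)})}(1-I_n)\varphi_h(S_n).
\]
By \eqref{e.ui}, this equals $\epsilon\,\E\sum_{n\in\Lambda\cap\pi(S)}\varphi_h(S_n)+o(\epsilon)$, uniformly in $s$, $\Lambda$ and $f$. Integrate over $s$ and let $\Lambda$ increase to all customers $n\le0$. Then $M(S^{(1)})\to M(S^\epsilon)$ a.s. The convergence holds in mean as well, since these variables lie between $\max(A+f)$ and $M(S+IC)$.
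\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.main}]
Fix $h$ and $K$, and let $j\ge K$. By \eqref{e.front} and Proposition~\ref{p.one}, uniformly in $j$,
\[
\Big|\frac1\epsilon\Big(w_{j+1}(\epsilon)-\frac1{1-\lambda}\Big)-\E\Gamma_{\varphi_h}(f_j)\Big|\le c\,\E[1+C^3;C>h]+o(1).
\]
Here $\E\Gamma_{\varphi_h}(f_j)$ refers to an exponential front station followed by $j$ perturbed stations. Replace $S^\epsilon$ by $S$ at the first $K$ of these, one at a time and starting from the front. At each step, the station concerned has Poisson input, independent of its service times and of the profile behind it. By Proposition~\ref{p.one}, its optimal interval changes with probability $O(\epsilon)$. If it does not change, neither do the optimal intervals at the earlier stations. By Corollary~\ref{c.tight} and the Cauchy--Schwarz inequality,
\[
\E\Gamma_{\varphi_h}(f_j)=\E\Gamma_{\varphi_h}(R^Kf_{j-K})+O(\sqrt{K\epsilon}).
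\]
Let $\epsilon\to0$ and $j\to\infty$. Then let $K\to\infty$, using Theorem~\ref{t.base}. Finally let $h\to\infty$, and note that $\int_0^\infty\varphi_h(x)e^{-x}N(x)\,dx\to\Theta(\lambda)$. This proves the first statement.

By \eqref{e.front} and Proposition~\ref{p.cubic}, for each arrival rate $\lambda'<1$ and all small $\epsilon$, the $w_j(\epsilon)$ are bounded in $j$. So $\bar w_\epsilon(\lambda')<\infty$, and the second statement follows from Proposition~\ref{p.average} by averaging over $j$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c.shape}]
By homogeneity, we take $y=1$. Put $\lambda_x=\sqrt x/(1+\sqrt x)$. We have
\begin{equation}\label{e.tangent}
g_0(x,1)\le\frac1{1-\lambda}+\frac x\lambda\quad\text{for all }\lambda\in(0,1),\qquad\text{with equality at }\lambda=\lambda_x .
\end{equation}
Thus \eqref{e.legendre} and Theorem~\ref{t.main} give $g_\epsilon(x,1)\le g_0(x,1)+\epsilon\Theta(\lambda_x)+o(\epsilon)$.

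Following a path that is optimal for $S$ shows that $g_\epsilon\ge(1-\epsilon)g_0$. So the concave functions $g_\epsilon(\cdot,1)$ converge pointwise to $g_0(\cdot,1)$. If $1/\lambda_\epsilon$ is a supergradient of $g_\epsilon(\cdot,1)$ at $x$, it follows that $\lambda_\epsilon\to\lambda_x$. By \eqref{e.legendre}, \eqref{e.tangent} and the uniformity in Theorem~\ref{t.main},
\[
g_\epsilon(x,1)=\bar w_\epsilon(\lambda_\epsilon)+x/\lambda_\epsilon\ge g_0(x,1)+\epsilon\Theta(\lambda_x)+o(\epsilon).
\]
The stated form follows from \eqref{e.theta} and \eqref{e.moments}, since $\beta=\sqrt x$ at $\lambda=\lambda_x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.heavy}]
For part 1, replace $C$ by $\min\{C,h\}$. This can only decrease $\bar w_\epsilon$. Theorem~\ref{t.main} applies to the truncated model, and its coefficient \eqref{e.theta} tends to infinity with $h$.

For part 2, constants may depend on $F_h$ and on the direction, and $L$ refers to exponential weights. We use two known estimates:
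\begin{align}
\log\E e^{(z'-z)L(i,j)}&\le\int_z^{z'}\Big(\frac is+\frac j{1-s}\Big)ds, && 0<z<z'<1,\quad i,j\ge0,\label{e.rains}\\
\E L(i,j)&\ge g_0(i,j)-c(i+j)^{1/3}, && i/j\text{ in a compact subset of }(0,\infty).\label{e.mean}
\end{align}
Rains' identity \cite[Proposition~2.1]{EJS} states that \eqref{e.rains} is an equality when the weights on the two axes have the smaller rates $z'$ and $1-z$, which implies the inequality. The bound \eqref{e.mean} follows from the identification of $L$ with a largest Laguerre eigenvalue \cite{Johansson} and the deviation bounds in \cite[Theorem~2]{LR}. Note also that $\epsilon h_\epsilon^2\to0$, because $\alpha<3$.

\medskip\noindent\emph{Additional services of one size.}
Consider the service times $S+hB$, where the $B$ are independent Bernoulli$(p)$ variables. We claim that, if $1/h$ and $ph^2$ are small enough, the corresponding value of $\bar w$ satisfies
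\begin{equation}\label{e.onesize}
\bar w\le\frac1{1-\lambda}+c\big(h^{-2}+(ph^2)^{2/3}\big).
\end{equation}
Let $t\ge1/h$ be small, and put $\Delta=i/\lambda^2-j/(1-\lambda)^2$. Apply \eqref{e.rains} to the interval of length $1/h$ centered at $\lambda+t\operatorname{sign}\Delta$. Taylor expansion and the bound $i\le c(j+|\Delta|)$ give
\[
h\log\E e^{L(i,j)/h}\le\frac i\lambda+\frac j{1-\lambda}-\frac{t|\Delta|}{2}+c_1t^2j .
\]
Define the linear function $v(i,j)=i/\lambda+j/(1-\lambda)+(c_1+1)t^2j$. Summing first over $i$ and then over $j$, we get
\[
\Xi:=\sum_{i,j\ge0}\E e^{(L(i,j)-v(i,j))/h}\le c\,\frac ht\cdot\frac h{t^2}.
\]
Let $L^B$ be the passage time for the weights $S+hB$. Cut an optimal path at its $k$ sites with $B=1$, and sum over all possible positions of these sites. For fixed positions, the exponential passage times between them are independent of each other and of $B$. Hence
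\[
\sum_{i,j\ge0}\E e^{(L^B(i,j)-v(i,j))/h}\le\sum_{k\ge0}(ep)^k\,\Xi^{k+1}.
\]
This is finite for $t=1/h+c_2(ph^2)^{1/3}$ with $c_2$ large. By Jensen's inequality, $\E\sup_i\{L^B(i,j)-v(i,j)\}$ is then bounded above, uniformly in $j$. By reflection, $U_{j+1}=1+ph+\E\sup_i\{L^B(i,j)-i/\lambda\}$, and \eqref{e.onesize} follows.

\medskip\noindent\emph{Upper bound.}
Let $h=h_\epsilon$. Put $\xi^{(0)}=IC\1_{\{C\le h\}}$ and $\xi^{(k)}=2^khI\1_{\{2^{k-1}h<C\le2^kh\}}$ for $k\ge1$. Take $q_0=1/2$ and $q_k=1/(2k(k+1))$, which sum to $1$. Then
\[
S^\epsilon\le\sum_{k\ge0}q_k\big(S+\xi^{(k)}/q_k\big).
\]
Let $\bar w^{(k)}$ correspond to the service times $S+\xi^{(k)}/q_k$. Since $U_j$ is convex and increasing in the service times, $\bar w_\epsilon\le\sum_kq_k\bar w^{(k)}$.

For $k=0$, we use \eqref{e.front}, Propositions~\ref{p.average} and \ref{p.cubic}, and Karamata's theorem:
\[
\bar w^{(0)}-\frac1{1-\lambda}\le c\epsilon\big(1+\E[C^3;C\le h]\big)\le c\epsilon h^3\,\pr(C>h)\le ch^{-2}.
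\]
For $k\ge1$, the additional services have size $h_k=2^kh/q_k$. By Potter's bounds, their probability satisfies $p_k\le ch^{-5}2^{-\alpha'k}$ for a fixed $\alpha'\in(2,\alpha)$. So $p_kh_k^2\le ch^{-3}$ for all $k$, and \eqref{e.onesize} gives $\bar w^{(k)}\le1/(1-\lambda)+ch^{-2}$. Thus $\bar w_\epsilon(\lambda)\le1/(1-\lambda)+ch^{-2}$ for each $\lambda<1$ and all small $\epsilon$. In particular \eqref{e.legendre} applies, and with \eqref{e.tangent} it gives $g_\epsilon(x,1)\le g_0(x,1)+ch^{-2}$.

\medskip\noindent\emph{Lower bound.}
For a large integer $r$, consider the endpoint $\mathbf z=(\lfloor2xr^3\rfloor,2r^3)$ and the box
\[
\mathcal R=\{(i,j):\ r^3/2\le j\le3r^3/2,\ |i-xj|\le r^2\},\qquad r^5\le|\mathcal R|\le cr^5 .
\]
By \eqref{e.mean} and a second-order expansion of $g_0$, every $\mathbf v\in\mathcal R$ satisfies
\[
\E L(\mathbf v)+\E L(\mathbf z-\mathbf v)\ge2r^3g_0(x,1)-c_3r .
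\]
Put $c_4=2c_3+4$, and call a site of $\mathcal R$ \emph{big} if it is marked and $C>c_4r$ there. Take $r=\lceil c_5h_\epsilon\rceil$, where $c_5^{5-\alpha}=2c_4^\alpha$. Then $\epsilon r^5\,\pr(C>c_4r)\to2$, so for small $\epsilon$ a big site exists with probability at least $1/2$.

Condition on the set of big sites, which is independent of $S$. Let $\mathbf v$ be the first big site in a fixed ordering, or a fixed site of $\mathcal R$ if there is none. Follow the path from the origin to $\mathbf z$ that is optimal for $S$ among the paths through $\mathbf v$. Each site that is not big keeps its exponential weight with conditional probability at least $1-\epsilon$, independently of $S$. Each big site loses at most $(S-c_4r)^+$. If $\mathbf v$ is big, it gains at least $c_4r-1$ on average. Therefore
\[
2r^3g_\epsilon(x,1)\ge(1-\epsilon)\big(2r^3g_0(x,1)-c_3r\big)+\frac{c_4r-1}{2}-|\mathcal R|e^{-c_4r}\ge2r^3g_0(x,1)+r
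\]
for small $\epsilon$, since $\epsilon r^3=o(r)$. This proves $g_\epsilon(x,1)\ge g_0(x,1)+1/(2r^2)$. Taking $x=\beta^2$ in \eqref{e.legendre} and using \eqref{e.tangent} gives the same lower bound for $\bar w_\epsilon(\lambda)-1/(1-\lambda)$.
\end{proof}

\end{document}
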